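# Price Ladders: The Equilibria of the Scarce-Spectrum Duopoly Game with Demand Spillover

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a primary user sells out, the secondary users it turns away can lease spectrum elsewhere. This spillover makes spectrum pricing a Bertrand–Edgeworth game with differentiated products. Pure equilibria often fail to exist, and the mixed ones have resisted characterization. We study the game with quadratic utility and scarce spectrum. For two sellers, we show that the equilibria are market clearing or finite *price ladders*, and that distinct equilibria are strictly Pareto-ranked. The equilibrium is unique if the sellers are identical, or if they differ by more than an explicit margin that vanishes as their bands become perfect substitutes. For any number of identical sellers, we construct a ladder equilibrium and determine its number of prices up to an absolute constant factor. Finally, we give a three-seller equilibrium with a price density, so finite support does not extend to all oligopoly equilibria.

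## 1. Introduction

Dynamic spectrum access lets licensed primary users (PUs) lease idle bands to secondary users. The bands are imperfect substitutes, and each PU has only a limited amount to offer. Niyato and Hossain [2] modeled this market as a differentiated Bertrand game, and Jia and Zhang [3] added capacities in duopoly. Xu, Lui and Chiu [1] proved that the capacity-constrained oligopoly has a unique pure Nash equilibrium (NE).

In [1], demand beyond a PU's capacity disappears. Secondary users who maximize the utility function of [1] would instead move part of it to other bands. A PU can then gain by raising its price until its rival sells out, and the pure NE may be destroyed.

This is the classical game of Shubik and Levitan [4] and Benassy [5]. For homogeneous goods, its duopoly equilibria have long been known [10, 11, 12]. For differentiated goods, the literature provides conditions for pure equilibria, particular mixed equilibria, and finiteness results [5–9]. We ask three questions: a) what are all the equilibria? b) is the equilibrium unique? c) how many prices does a PU use?

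Under the scarcity condition (S) of Section 2, our contributions are as follows.

- We characterize all duopoly equilibria, allowing asymmetric PUs and any degree of substitutability (Theorem 1).
- We prove that distinct duopoly equilibria are strictly Pareto-ranked (Theorem 2).
- We prove uniqueness among all mixed strategies for two sufficiently different PUs (Theorem 3) and for two identical PUs (Theorem 5). With symmetric demand and substitutability $\gamma$, this covers capacities that are equal or differ by at least the fraction $3(1-\gamma)$ of the smaller one.
- For $N$ identical PUs, we construct an equilibrium, count its prices, and show that it converges to the homogeneous-good equilibrium (Theorem 4).
- We give a three-PU equilibrium with a continuous price distribution (Theorem 6).

We do not prove uniqueness for the remaining asymmetric duopolies. There we obtain the ranking and, for $\gamma^2>1/2$, a bound that determines revenues up to a factor $1+O((1-\gamma)^2)$ as $\gamma\to1$.

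Section 2 gives the model. Sections 3 and 4 analyze duopoly and oligopoly, and Section 5 gives examples. Section 6 reviews related work and Section 7 concludes. All lemmas are proved in the Appendix.

## 2. System Model

### 2.1 Secondary Users

PU $i$ has capacity $k_i>0$ and posts a price $p_i\in[0,\alpha_i]$. The secondary users buy the bundle $q\in\prod_i[0,k_i]$ that maximizes

$$\sum_i(\alpha_i-p_i)q_i-\frac12\sum_iq_i^2-\gamma\sum_{i<j}q_iq_j,\qquad 0<\gamma<1 .$$

For two PUs, or for identical PUs, this is the quadratic utility of [1] after a change of units, with $\gamma=\mu/\sqrt{\beta_1\beta_2}$. The difference is that the buyers take the capacities into account. We write $\kappa=1-\gamma^2$.

### 2.2 Primary Users and the Pricing Game

The PUs choose prices simultaneously, and PU $i$ maximizes its expected revenue $\mathbb E[p_iq_i]$. "NE" always allows mixed strategies. Payoffs are continuous and strategy sets are compact, so an NE exists [16]. Define

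$$P_i=\alpha_i-k_i-\gamma\sum_{j\ne i}k_j,\qquad e_i=\frac{k_i-P_i}{2},\qquad v_i=\max_{x\ge0}\,(P_i+x)(k_i-x).$$

Here $P_i$ is the market-clearing price, and $e_i$ is the excess of $k_i$ over the Cournot reply to the other capacities. The *security revenue* $v_i$ is what PU $i$ can earn when all its rivals sell out. If $e_i\ge0$, then $v_i=(P_i+e_i)^2=P_ik_i+e_i^2$.

Except in Section 5.2, we assume that spectrum is *scarce*:

$$P_i\ge0\quad\text{and}\quad k_i-P_i\le k_{\min}:=\min_jk_j\qquad\text{for all }i.\tag{S}$$

For identical PUs, (S) says only that all spectrum would be taken at price zero. In duopoly, it holds whenever no capacity exceeds the monopoly output $\alpha_i/2$ and, as in [1], $\alpha_i>\gamma\alpha_j$.

We call $x_i=p_i-P_i$ the *premium* and $u_i=k_i-q_i$ the *idle capacity*. The buyers' optimality conditions are

$$u_i=\min\Big\{k_i,\ \frac{(x_i-\zeta)_+}{1-\gamma}\Big\},\qquad \zeta=\gamma\sum_ju_j .\tag{1}$$

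The *relaxed game* omits the bound $k_i$ in (1). Its strategies are $x_i\ge0$, and its payoffs are $(P_i+x_i)(k_i-u_i)$.

**Lemma 1.** *Under (S), the NEs are exactly the compactly supported NEs of the relaxed game. Their revenues satisfy $\pi_i\ge v_i>0$. If all $e_i\le0$, the unique NE is $x=0$.*

From now on we work in the relaxed game.

## 3. Duopoly Game with Spillover

### 3.1 Structure of the Equilibria

Let $x$ and $y$ be the premiums of PU1 and PU2. By (1), PU1's idle capacity is

$$u(x,y)=\begin{cases}0,&x\le\gamma y,\\ (x-\gamma y)/\kappa,&\gamma y\le x\le y/\gamma,\\ x,&x\ge y/\gamma,\end{cases}$$

and PU2's is $u(y,x)$. Neither PU sells out in the cone $\mathcal C=\{\gamma y<x<y/\gamma\}$.

Let $U_i(x)$ be PU $i$'s expected idle capacity at premium $x$, and put

$$H_i(x)=k_i-\frac{\pi_i}{P_i+x}.$$

A profile with compact supports in $(0,\infty)$ is an NE with revenues $\pi_1,\pi_2$ exactly when

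$$U_i\ge H_i\text{ on }(0,\infty),\quad\text{with equality on the support of PU }i.\tag{2}$$

The function $H_i$ is strictly concave. Suppose $\pi_i>P_ik_i$. Then $xH_i'-H_i$ decreases strictly from positive to negative values, and it increases with $\pi_i$. Its zero $\hat x_i$ therefore increases with $\pi_i$. This zero is the unique maximizer of $H_i(x)/x$, and we call the maximum $h_i^*>0$. If $\pi_i\ge v_i$, then $h_i^*\le1$.

**Definition 1.** A *ladder* with revenues $\pi_i>P_ik_i$ has $L\ge1$ *rungs* $(x_n,y_n)\in\mathcal C$. PU1 plays $x_n$ with probability $l_n>0$, and PU2 plays $y_n$ with probability $m_n>0$. Any remaining probability of PU $i$ is placed on $\hat x_i$, which is then called its *cap*. Write $A_n=\sum_{j\le n}m_j$ and $B_n=\sum_{j\le n}l_j$. We require the following conditions, and the same conditions with the PUs exchanged.

1. $x_{n+1}>y_n/\gamma$ for $n<L$.
2. The line $T_n(x)=A_{n-1}x+m_n(x-\gamma y_n)/\kappa$ is tangent to $H_1$ at $x_n$.
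3. $A_Lx+(1-A_L)u(x,\hat x_2)\ge H_1(x)$ for $x\ge y_L/\gamma$. If PU1 has a cap, then $\hat x_1>y_L/\gamma$ and equality holds at $\hat x_1$.

When the PUs draw different rungs, the one on the lower rung sells out. When they draw the same rung, neither does. Condition 2 gives four equations per rung, and condition 3 involves at most three affine pieces per PU.

**Theorem 1.** *Assume (S), $N=2$ and $\max_ie_i>0$. The NEs are exactly the ladders. In every NE:*

- *(a) every premium of PU $i$ is at most $\hat x_i$;*
- *(b) $A_{n-1}<h_1^*$ and $B_{n-1}<h_2^*$ for $n\le L$, and if both PUs have caps, then $A_L=h_1^*$ or $B_L=h_2^*$;*
- *(c) if there is a cap, then $\pi_i=v_i$ for some $i$.*

**Proof.** Consider a ladder, and put $y_0=0$. On $[y_{n-1}/\gamma,y_n/\gamma]$ we have $U_1\ge T_n\ge H_1$, with equality at $x_n$. Beyond $y_L/\gamma$, condition 3 is (2). Hence every ladder is an NE.

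Conversely, take an NE, and suppose $e_1>0$. Then $\pi_1>P_1k_1$, so PU1's premiums are at least some $\xi>0$. PU2 sells out at every $y\le\gamma\xi$. Its premiums are therefore at least $\gamma\xi$, and $\pi_2>P_2k_2$.

Let $x<x'$ be support points of PU1. Then PU2 has a support point $y$ with $x<y/\gamma<x'$. Otherwise $U_1-H_1$ would be strictly convex on $[x,x']$ and zero at both ends, contrary to (2).

So any $n+1$ support points of one PU in $(0,t]$ yield $n$ support points of the other in $(0,\gamma t)$. Iterating until the interval lies below both supports shows that the supports are finite. List them increasingly as $(x_n)$ and $(y_n)$, with probabilities $l_n$ and $m_n$. The same count gives

$$x_{n+1}>y_n/\gamma,\qquad y_{n+1}>x_n/\gamma .\tag{3}$$

In each inequality, the right side exists whenever the left side does.

By (3), near $x_n$ we have $U_1(x)=A_{n-1}x+m_nu(x,y_n)$, where the last term is absent if $y_n$ does not exist. The case $x_n=y_n/\gamma$ is impossible, because $U_1-H_1$ cannot have a minimum at a concave kink. Likewise $y_n\ne x_n/\gamma$. Two cases remain.

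- If $(x_n,y_n)\in\mathcal C$, then $T_n$ is tangent to $H_1$ at $x_n$. Its intercept is negative, so $x_n<\hat x_1$. Also $H_1(x_n)>A_{n-1}x_n$, so $A_{n-1}<h_1^*$.
- Otherwise, near $x_n$, $U_1$ is a line through the origin. Its slope is $A_n$ if $x_n>y_n/\gamma$, and $A_{n-1}$ if not. Tangency forces $x_n=\hat x_1$ and makes this slope equal to $h_1^*$.

This proves (a), and shows that the second case occurs only at a PU's last premium. It cannot occur at $n=1$, since the lower of $x_1,y_1$ would have slope zero. With (2) and (3), the NE is therefore a ladder.

If there are two caps, the lower one has slope $A_L$ or $B_L$, which completes (b). A single cap, or the higher of two, has slope $1$. Its owner earns $(P_i+\hat x_i)(k_i-\hat x_i)\le v_i$, which gives (c). ∎

In a pure NE, then, either both PUs sell out or neither does. The equilibria of [1] in which exactly one PU sells out do not survive spillover (compare [6]).

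### 3.2 Comparison of Equilibria

Put $a_n=A_n/\pi_1$, $b_n=B_n/\pi_2$ and $p=P_1+x$. At $(x,y)=(x_n,y_n)$, tangency gives $p^{-2}>a_{n-1}$ and

$$a_n=\gamma^2a_{n-1}+\frac{\kappa}{p^2},\qquad \Theta_1(x,y):=\frac{k_1}{\pi_1}-\frac1p-\frac{x-\gamma y}{p^2}-\gamma a_{n-1}y=0 .\tag{4}$$

Define $\Theta_2$ symmetrically. We have

$$\partial_x\Theta_1=\frac{2(x-\gamma y)}{p^3},\qquad \partial_y\Theta_1=\gamma(p^{-2}-a_{n-1}).\tag{5}$$

The curves $\Theta_1=0$ and $\Theta_2=0$ both slope downward, so (5) does not exclude several crossings. We control the crossings with the quadratic form $\Psi(x,y)=x^2-2\gamma xy+y^2$.

**Lemma 2.** *Let $A\ge0$ and $m>0$, and let the line $\xi\mapsto A\xi+m(\xi-\gamma y)/\kappa$ be tangent to $H_1$ at $x<y/\gamma$. Put $\rho=1-Ap^2/\pi_1$ and $d=(y/\gamma-x)/p$. If $H_1(\xi)\ge(A+m)\xi$ for some $\xi>y/\gamma$, then $\gamma^2\rho(1+d)>2d$.*

**Lemma 3.** *Let $n$ be a rung of an NE in which PU1 also uses a premium above $x_n$. Let $(\tilde x,\tilde y)\in\mathcal C$ satisfy*

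$$\tilde x>x_n,\qquad \tilde y<y_n,\qquad (P_1+\tilde x)^{-2}>a_{n-1},\qquad \Theta_1(\tilde x,\tilde y)\ge0 .$$

*Then $\Psi(\tilde x,\tilde y)>\Psi(x_n,y_n)$.*

The next two lemmas concern NEs $\mathcal E$ and $\tilde{\mathcal E}$ such that

$$\tilde\pi_1\ge\pi_1,\qquad \tilde\pi_2\le\pi_2 .\tag{6}$$

**Lemma 4.** *Suppose both NEs have a rung $n$, with $\tilde a_{n-1}\ge a_{n-1}$ and $\tilde b_{n-1}\le b_{n-1}$. Then one of the following holds:*

- *(i) $\tilde x_n<x_n$ and $\tilde y_n>y_n$;*
- *(ii) the two rungs coincide, and so do the revenues and the values of $a_{n-1}$ and $b_{n-1}$.*

**Lemma 5.** *If both NEs have a rung $n$, with $\tilde A_n>A_n$ and $\tilde B_n<B_n$, then both have a rung $n+1$.*

**Theorem 2.** *Assume (S) and $N=2$. Of any two distinct NEs, one gives both PUs strictly more revenue than the other.*

**Proof.** By Lemma 1 we may assume $\max_ie_i>0$. If two NEs are not strictly ranked, we can label them so that (6) holds. Apply Lemma 4 successively, starting at $n=1$.

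Suppose (i) occurs at some rung $n$. By (4), $\tilde a_n>a_n$ and $\tilde b_n<b_n$. By (6), $\tilde A_n>A_n$ and $\tilde B_n<B_n$. Lemma 5 supplies another rung in both NEs, and (i) must hold there too. This continues forever, contradicting Theorem 1.

Hence the revenues agree, and the common rungs agree along with their probabilities. Suppose one NE has exactly $L$ rungs and the other has more. Theorem 1(b), applied to the longer one, gives $A_L<h_1^*\le1$ and $B_L<h_2^*\le1$. The shorter one then has two caps and violates Theorem 1(b). So the NEs have the same rungs, and therefore the same caps. ∎

### 3.3 Uniqueness for Different Primary Users

**Theorem 3.** *Assume (S) and $N=2$, and let $c=(2\gamma-1/\gamma)_+$.*

- *(a) The NE is unique if $\min_ie_i\le c\max_ie_i$.*
- *(b) In particular, it is unique if $\alpha_1=\alpha_2$ and $|k_1-k_2|\ge3(1-\gamma)k_{\min}$.*
- *(c) If $\gamma^2>1/2$, then either the NE is unique, or every NE has $v_i\le\pi_i\le v_i/(1-\kappa^2/\gamma^4)$ for both PUs.*

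**Proof.** Suppose there are two NEs. By Theorems 2 and 1(c), the better one has no cap. We derive the consequences of having no cap.

Let $(x,y)$ be the top rung of such an NE, so that $A_L=B_L=1$. PU2's first-order condition gives

$$2e_2=2y+\frac{\gamma l_L}{\kappa}(\gamma P_2+2\gamma y-x)>2y+\frac{l_L}{\kappa}(2\gamma^2-1)y .$$

If $\gamma^2\le1/2$, the right side is at least $y/\kappa>0$. By symmetry both $e_i$ are positive, so the condition in (a) fails.

Now let $\gamma^2>1/2$. Then $y<e_2$, and likewise $x<e_1$. Put $p=P_1+x$ and $d=(y/\gamma-x)/p$, so that $0<d<\kappa/\gamma^2<1$. The tangent $T_L$ passes through $(y/\gamma,y/\gamma)$. This says

$$2\bar p=p(1+d)+\frac{\pi_1(1-d)}{p},\qquad\text{where }\bar p=P_1+e_1=\sqrt{v_1}.\tag{7}$$

The AM–GM inequality gives $v_1\ge\pi_1(1-d^2)$. This proves the bound in (c) for NEs without a cap. An NE with a cap is ranked below them, so (c) follows.

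Substituting $\pi_1\ge\bar p^2$ in (7) gives $d\ge(\bar p-p)/(\bar p+p)$. Since $P_1\ge0$,

$$\frac y\gamma\ge x+(e_1-x)\frac{p}{p+\bar p}\ge x+(e_1-x)\frac{x}{x+e_1}=\frac{2xe_1}{x+e_1}.$$

Thus $2\gamma/y\le1/x+1/e_1<1/(\gamma y)+1/e_1$, which gives $e_2>y>ce_1$. Symmetrically $e_1>ce_2$. This proves (a).

For (b), we have $|e_1-e_2|=(1-\gamma/2)|k_1-k_2|$ and $\max_ie_i\le k_{\min}/2$. So (a) applies if $3(1-\gamma)(2-\gamma)\ge1-c$. For $\gamma<1/3$ the left side exceeds $1$. For $\gamma\ge1/3$ it is at least $(1-\gamma)(1+2\gamma)/\gamma\ge1-c$. ∎

## 4. Oligopoly Game with Identical Primary Users

### 4.1 Construction of an Equilibrium

Let the $N\ge2$ PUs be identical, and drop the index $i$. Lemma 1 settles the case $P\ge k$, so assume $0\le P<k$. Put $\varepsilon=e/k\in(0,1/2]$.

Suppose $j\ge1$ rivals charge $y$ and the others charge at most $\gamma y$. Since (1) implies $\zeta\ge\gamma\max_ix_i$, those others sell out. A PU charging $x\ge y/\gamma$ then has idle capacity $x$. For $x\le y/\gamma$, its idle capacity is $\ell_j(x;y)_+$, where

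$$\ell_j(x;y)=\frac y\gamma+\sigma_j\Big(x-\frac y\gamma\Big),\qquad \sigma_j=\frac{1+(j-1)\gamma}{(1-\gamma)(1+j\gamma)}\ge\frac1\kappa .$$

In particular, $\ell_j(y;y)=y/(1+j\gamma)$.

**The recursion.** Fix a trial revenue $\pi\ge v$. Start from $F_0=0$, and write $A_n=F_n^{N-1}$. While $A_{n-1}<h^*$, find $x_n\in(0,\hat x)$ and $m_n>0$ such that

$$\sum_{j=1}^{N-1}\frac{w_j}{1+j\gamma}=\frac{H(x_n)}{x_n}-A_{n-1},\qquad \sum_{j=1}^{N-1}w_j\sigma_j=H'(x_n)-A_{n-1},\tag{8}$$

where $w_j=\binom{N-1}{j}m_n^jF_{n-1}^{N-1-j}$. Set $F_n=F_{n-1}+m_n$. Stop at the first $L$ with $A_L\ge h^*$, and put $G(\pi)=A_L$.

Equations (8) say that $T_n(x)=A_{n-1}x+\sum_jw_j\ell_j(x;x_n)$ is tangent to $H$ at $x_n$. This line has slope greater than $A_n$, and $T_n(x_n/\gamma)=A_nx_n/\gamma$. Also $H(x_n)>0$, so $P+x_n>\pi/k$. Hence

$$A_n=\gamma\frac{H(x_n)}{x_n}+(1-\gamma)H'(x_n),\qquad A_n<H'(x_n)<\frac{k^2}{\pi}\le4 .\tag{9}$$

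**Lemma 6.** *Each step of the recursion has a unique solution, and $x_{n+1}>x_n/\gamma$. The recursion stops, and $G$ is continuous on $[v,\infty)$.*

**Theorem 4.** *For $N\ge2$ identical PUs with $0\le P<k$, the equation $G(\pi)=1$ has a solution. For each solution:*

- *(a) playing $x_n$ with probability $m_n$ is a symmetric NE with revenue $\pi$;*
- *(b) the number of prices satisfies*
$$\frac{\log\big(1/(\varepsilon(2-\varepsilon))\big)}{2\log(1/\gamma)}\le L<1+\frac{\log(2/\varepsilon)}{\log(1/\gamma)};$$
- *(c) if $\gamma>1/2$, then $v\le\pi\le v/(1-(1-\gamma)^2/\gamma^2)$.*

*As $\gamma\to1$ with $N,P,k$ fixed, the distribution of the premium converges weakly to*

$$\Phi(x)=\Big(\frac{k-v/(P+x)}{x}\Big)^{1/(N-1)},\qquad e^2/k\le x\le e .$$

**Proof.** At $\pi=v$ we have $h^*=1$, so $G(v)\ge1$. By (9), $G(\pi)<1$ for $\pi>k^2$. Lemma 6 then gives a solution.

(a) Put $x_0=0$. On $[x_{n-1}/\gamma,x_n/\gamma]$ we have $U\ge T_n\ge H$. Equality holds at $x_n$, because a PU sells out whenever some rival draws a higher rung. Beyond $x_L/\gamma$ we have $U(x)=x\ge H(x)$. So (2) holds.

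(b) From (8), (9) and $\sigma_j\ge1/\kappa$, we get $A_n\le\gamma^2A_{n-1}+\kappa k^2/v$. Hence $1\le(1-\gamma^{2L})k^2/v$. Since $v/k^2=(1-\varepsilon)^2$, this is the lower bound.

For the upper bound, note that $k>k-H(x_L)=(P+x_L)H'(x_L)>P+x_L$. Thus $x_L<2e$, while $x_1>v/k-P=e^2/k$. Now use $x_{n+1}>x_n/\gamma$.

(c) Identity (7) holds at the top rung with $y=x=x_L$ and $d\le(1-\gamma)/\gamma$. Apply AM–GM as before.

For the limit, let $\Phi_\gamma$ be the equilibrium distribution function. A PU charging $x$ has idle capacity at most $x$, and has none unless all rivals charge below $x/\gamma$. With (2) and (9), this gives

$$\Phi_\gamma(x/\gamma)^{N-1}\ge\frac{H(x)}x,\qquad \Phi_\gamma(x)^{N-1}\le\sup_{0<\xi\le x}\Big(\frac{H(\xi)}\xi\Big)_++4(1-\gamma).$$

By (c), $\pi\to v$. At $\pi=v$, the ratio $H(x)/x$ rises from $0$ to $1$ on $[e^2/k,e]$. The limit follows. ∎

Thus $L=\Theta\big(1+\log(1/\varepsilon)/\log(1/\gamma)\big)$, with absolute constants. The number of prices diverges as the bands become perfect substitutes. It also diverges *for every fixed $\gamma$* as the capacity decreases to the Cournot output, although the NE at the Cournot output is pure.

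### 4.2 Uniqueness for Two Identical Primary Users

**Theorem 5.** *For two identical PUs with $P\ge0$, the NE is unique for every $\gamma\in(0,1)$. It is market clearing if $P\ge k$, and the ladder of Theorem 4 otherwise.*

**Proof.** Let $P<k$. An NE and its mirror image are not strictly ranked, so they coincide by Theorem 2. Thus $x_n=y_n$ at every support point, and there are no caps. By Theorem 1, the NE follows the recursion and satisfies $G(\pi)=1$. It remains to show that $G$ is strictly decreasing.

*Step 1: the ratios $A_n/h^*$ do not decrease with $\pi$ below the top rung.* Put $z=\hat x/x$, $r=P/\hat x$ and $t_n=1-A_n/h^*$. The quadratic $(P+x)(h^*x-H(x))$ has a double root at $\hat x$. Therefore

$$D:=1-\frac{H(x)}{h^*x}=\frac{(z-1)^2}{1+rz},\qquad \eta:=\frac{z\,\partial_zD}{D}=\frac{2z}{z-1}-\frac{rz}{1+rz}>0\quad(z>1).$$

For $N=2$, equations (8) become

$$t_{n-1}=D\,\big(1+(1/\gamma-1)\eta\big),\qquad t_n=D\,\big(1-(1-\gamma)\eta\big).$$

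The first expression has positive derivative in $z$, because $D$ is convex and increasing. It decreases in $r$. So lowering $t_{n-1}>0$ and $r$ lowers $z$, raises $\eta$, and lowers $t_n/t_{n-1}$.

Now $t_0=1$, and $r$ is nonincreasing in $\pi$. By induction, each $t_n$ is nonincreasing in $\pi$ while positive, and once nonpositive it never becomes positive again. Hence $L$ is nonincreasing and has finitely many intervals of constancy.

Inside each interval, the recursion is smooth by the implicit function theorem. Write $\delta_n=-dA_n/d\pi$. Since $A_{L-1}=h^*(1-t_{L-1})$,

$$\delta_{L-1}\le-\frac{dh^*}{d\pi}=\frac1{\hat x(P+\hat x)}\le\frac1{x_L(P+x_L)} .\tag{10}$$

*Step 2: every $A_n$ decreases with $\pi$.* With $x=x_n$ and $p=P+x$, equations (8) also read

$$(\gamma A_{n-1}+A_n)\frac{x}{1+\gamma}=H(x),\qquad A_n-\gamma^2A_{n-1}=\frac{\kappa\pi}{p^2}.$$

Put $\rho=1-A_{n-1}p^2/\pi\in(0,1]$, $\nu=x/(1+\gamma)$ and $\lambda=\gamma\rho p/(2\kappa)$. Differentiate both equations, use $H'-H/x=\gamma\rho\pi/p^2$, and eliminate $dx/d\pi$. The result is

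$$(\nu+\lambda)\delta_n=\frac{1-\gamma\rho/2}{p}+\gamma(\gamma\lambda-\nu)\delta_{n-1}.$$

For $n<L$, Lemma 2 applies with $\xi=x_{n+1}$. Here $1+d\le1/\gamma$, so $\gamma\rho>2d$, which is equivalent to $\gamma\lambda>\nu$. Since $\delta_0=0$, it follows that $\delta_n\ge0$ for all $n<L$. At the top rung, (10) gives

$$(\nu+\lambda)\delta_L\ge\frac1p\Big(1-\frac\gamma2-\frac\gamma{1+\gamma}\Big)>0 .$$

So $G'<0$ outside a finite set. Since $G$ is continuous, it is strictly decreasing. ∎

## 5. Examples

### 5.1 A Two-Rung Equilibrium

For two identical PUs and $\pi=1$, the rung equations are

$$p_n=\Big(A_{n-1}+\frac{m_n}\kappa\Big)^{-1/2},\qquad k-\frac1{p_n}=(p_n-P)\Big(A_{n-1}+\frac{m_n}{1+\gamma}\Big).\tag{11}$$

Given $\gamma$ and $(m_1,m_2)$, these are two linear equations for $P$ and $k$.

Take $\gamma=0.8$ and $(m_1,m_2)=(0.81,0.19)$. Then $P\approx0.318$, $k\approx1.657$ and $v\approx0.975<1$. The unique NE uses the prices $0.667$ and $0.865$. Without spillover, the model of [1] predicts the single price $0.550$.

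### 5.2 Abundant Spectrum

The condition $P\ge0$ cannot be dropped from Theorem 5. Take $\gamma=0.99$ and $(m_1,m_2)=(0.996,0.004)$ in (11). Then $P\approx-10.3297$ and $k\approx12.3154$. The two-rung ladder has prices $0.1414$ and $0.9140$, with revenue $1$. The pure Bertrand profile has price $0.1404$, with revenue $0.9902$.

Both revenues exceed $(P+k)^2/4\approx0.9858$. Against either profile, the true and relaxed payoffs agree at prices up to $P+k$. At higher prices sales are zero, because $k>x_2/\gamma$. The sufficiency argument of Theorem 1 therefore shows that both profiles are NEs.

### 5.3 A Price Density with Three Primary Users

**Theorem 6.** *There is a three-PU market with $\gamma=1/2$ that satisfies (S) and has an NE in which two PUs draw their prices from a density.*

**Proof.** Let $I=[\sqrt8,3]$ and $\tau=3+\sqrt8$. PU1 and PU2 draw independent premiums $X_1,X_2$ with density $144/(\tau-x)^3$ on $I$. PU3 plays $\tau/3$. Solving the relaxed form of (1) gives

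$$u_1=\Big(\min\Big\{\frac{3x_1-x_2-x_3}2,\ \frac{4x_1-2x_2}3,\ \frac{4x_1-2x_3}3,\ x_1\Big\}\Big)_+ ,$$

and symmetrically for $u_2$ and $u_3$. We specify the market by $P_1=P_2=0$, $P_3=9$, and

$$k_1=k_2=3\sqrt8-\frac{\mathbb EX_2+\tau/3}{2},\qquad k_3=U_3(\tau/3)+(9+\tau/3)\,U_3'(\tau/3).$$

Then $6<k_1<6.1$. On $[0,5]$ we have $U_3(x)=\mathbb E(3x-X_1-X_2)_+/2$, so $U_3(\tau/3)<0.09$. The density is increasing and at least $16/3$, so $0.4<\Pr(X_1+X_2<\tau)\le0.5$. Hence $6.5<k_3<9$, and (S) holds.

PU3's payoff is concave on $[0,5]$ and stationary at $\tau/3$. Above $5$, its one-sided derivatives are at most $k_3-9-x<0$. So $\tau/3$ is a best reply.

For $x\le2\sqrt8$, PU1's expected sales are at most

$$S(x)=3\sqrt8-\frac32x+\frac16\,\mathbb E(x+X_2-\tau)_+ ,$$

with equality on $I$. At $\sqrt8$, the function $S$ has the same value and slope as $12/x$. Moreover $S''=24/x^3$ inside $I$, and $S''=0$ outside. So $S(x)\le12/x$ for all $x>0$, with equality on $I$.

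For $x\ge2\sqrt8$, relaxed sales are below $0.6$, and for $x\ge6.1$ they are negative. Thus every premium in $I$ earns the maximal revenue $12$. The same holds for PU2, and Lemma 1 completes the proof. ∎

## 6. Related Work

The spectrum pricing models [1, 2, 3] motivate this paper. The aggregate $\zeta$ in (1) is the analogue of the total-quantity variable that Xu, Lui and Chiu use for their QoS model.

For homogeneous goods, the duopoly was solved by Levitan and Shubik [10], Kreps and Scheinkman [11], and Osborne and Pitchik [12]. The limit distribution in Theorem 4 is the symmetric equilibrium of [10] and Vives [13]. De Francesco and Salvadori [14] study asymmetric oligopolies.

For differentiated goods, Shubik and Levitan [4] and Benassy [5] study when pure equilibria exist. Krishna [6] found an equilibrium in which one firm uses one price and the other uses two. In our terms it has one rung and one cap. Furth and Kovenock [7] study price leadership in the same kind of market.

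The closest work is that of Boccard and Wauthy [8]. They establish finite support and finiteness of the equilibrium set for differentiated duopoly pricing, and they construct equilibria with several atoms in the Hotelling model. Finite support, and the use of piecewise concavity to obtain it, should be credited to them. Similar patterns of atoms arise in the contests of Che and Gale [15]. Wauthy [9] surveys the remaining gaps in the theory. To our knowledge, the ranking and uniqueness theorems, the $N$-seller construction with its price count, and the equilibrium with a density are new.

## 7. Conclusion

With scarce spectrum and demand spillover, every duopoly equilibrium is market clearing or a finite price ladder. Equilibria are strictly ranked by revenue, and the equilibrium is unique for identical or sufficiently different PUs. Ladders also give equilibria for any number of identical PUs, but three asymmetric PUs can sustain a price density. We leave open uniqueness for the asymmetric duopolies outside Theorem 3(a), and the description of all oligopoly equilibria.

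## Appendix

**Proof of Lemma 1.** In both games, $u_i$ is continuous, piecewise affine, nondecreasing in $x_i$, and at most $(x_i)_+$. So PU $i$ can guarantee $v_i>0$, negative premiums are worse than zero, and the two games agree on $[0,k_{\min}]^N$.

Raising $x_i$ weakly raises $\zeta$ and weakly lowers every other $u_j$. Where $u_i$ is not at a bound, $u_i=x_i-\gamma\sum_{j\ne i}u_j$, so its slope in $x_i$ is at least $1$.

Let $x_i>0$ be a highest premium. Then $u_i>0$, since otherwise every $u_j$ would vanish and $0=\zeta\ge x_i$. The one-sided derivatives of PU $i$'s payoff are then at most $k_i-P_i-x_i$. The only exception is where its true sales are zero, and there they are nonpositive.

Let $Z$ be the largest support point of an NE of either game, and let it belong to PU $i$. In the true game, this PU sells with positive probability at $Z$, because $\pi_i>0$. If $Z>\max(0,2e_i)$, dominated convergence makes the left derivative of its expected payoff at $Z$ negative. This is impossible at a best reply.

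Thus $Z\le k_{\min}$ by (S), and $Z=0$ if all $e_i\le0$. Against rivals in $[0,k_{\min}]$, the same derivative bound shows that no premium above $k_{\min}$ does better than $k_{\min}$ in either game. So the two games have the same NEs. ∎

**Proof of Lemma 2.** Tangency gives $m/\kappa=\pi_1\rho/p^2$, so $0<\rho\le1$. Write $\xi=x+sp$, where $s>d$. At $\xi$, the tangent exceeds $H_1$ by $(\pi_1/p)s^2/(1+s)$. It exceeds $(A+m)\xi$ by $(\pi_1/p)\gamma^2\rho(s-d)$. The hypothesis therefore gives

$$1<\frac1{\gamma^2\rho}\le1+\frac{1-d}{s}-\frac d{s^2}\le\frac{(1+d)^2}{4d}.$$

The first two inequalities force $d<1$. Hence $\gamma^2\rho(1+d)\ge4d/(1+d)>2d$. ∎

**Proof of Lemma 3.** Put $a=a_{n-1}$ and $\Delta=\gamma(p-ap^3)-2(y-\gamma x)$. By (2) and (3), $H_1(x_{n+1})\ge A_nx_{n+1}$, so Lemma 2 applies at the rung. Since $P_1\ge0$, we have $1+d<\gamma^{-2}$ and hence $\rho>2d$. Thus $\Delta=\gamma p(\rho-2d)>0$ at $(x_n,y_n)$.

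The rectangle $[x_n,\tilde x]\times[\tilde y,y_n]$ lies in $\mathcal C$, and both derivatives in (5) are positive on it. We have $\Theta_1\le0$ on its left edge and $\Theta_1\ge0$ on its right edge. So the zero set is a smooth arc from $(x_n,y_n)$ to a point $(\xi,\tilde y)$ with $x_n<\xi\le\tilde x$. Along this arc,

$$\frac{dy}{dx}=-\frac{2(x-\gamma y)}{\gamma(p-ap^3)}<0,\qquad \frac{d\Delta}{dx}=3\gamma(1-ap^2)-2\frac{dy}{dx}>0,\qquad \frac{d\Psi}{dx}=\frac{2(x-\gamma y)\,\Delta}{\gamma(p-ap^3)} .$$

Hence $\Delta$ stays positive, and $\Psi$ increases strictly along the arc. Finally $\Psi(\xi,\tilde y)\le\Psi(\tilde x,\tilde y)$, because $\partial_x\Psi>0$ on $\mathcal C$. ∎

The hypotheses of Lemmas 4 and 5 are unchanged if we exchange the PUs and the two NEs at the same time. "By symmetry" refers to this exchange. We also use the following consequence of (2) and (6):

$$U_1(\tilde x)\ge H_1(\tilde x)\ge\tilde H_1(\tilde x)=\tilde U_1(\tilde x)\quad\text{for every premium }\tilde x\text{ of PU1 in }\tilde{\mathcal E}.\tag{12}$$

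**Proof of Lemma 4.** Write $(x,y)$ and $(\tilde x,\tilde y)$ for the two rungs. By (4) and the hypotheses, $\Theta_1\ge\tilde\Theta_1$ and $\tilde\Theta_2\ge\Theta_2$. Hence

$$\Theta_1(\tilde x,\tilde y)\ge0=\Theta_1(x,y),\qquad \tilde\Theta_2(x,y)\ge0=\tilde\Theta_2(\tilde x,\tilde y).$$

If the rungs coincide, equality holds in both, which gives (ii).

Suppose they differ. We cannot have $(\tilde x,\tilde y)\le(x,y)$ coordinatewise, because by (5) $\Theta_1$ would increase strictly along the segment between them. By symmetry we cannot have $(\tilde x,\tilde y)\ge(x,y)$. It remains to exclude the case $\tilde x>x$, $\tilde y<y$.

In that case, suppose $\tilde y$ is PU2's highest premium in $\tilde{\mathcal E}$. Since $\tilde A_{n-1}\ge A_{n-1}$,

$$\tilde U_1(\tilde x)=\tilde A_{n-1}\tilde x+(1-\tilde A_{n-1})u(\tilde x,\tilde y)>A_{n-1}\tilde x+(1-A_{n-1})u(\tilde x,y)\ge U_1(\tilde x).$$

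This contradicts (12). So PU2 uses a higher premium in $\tilde{\mathcal E}$, and by symmetry PU1 uses a higher premium in $\mathcal E$.

Since $(P_1+\tilde x)^{-2}>\tilde a_{n-1}\ge a_{n-1}$, Lemma 3 gives $\Psi(\tilde x,\tilde y)>\Psi(x,y)$. By symmetry it also gives $\Psi(x,y)>\Psi(\tilde x,\tilde y)$, a contradiction. ∎

**Proof of Lemma 5.** Since $A_n<1$ and $\tilde B_n<1$, the premiums $y=y_{n+1}$ and $\tilde x=\tilde x_{n+1}$ exist. Suppose $y$ is a cap. By Theorem 1(a), and because $\hat x_2$ increases with $\pi_2$, every premium of PU2 in $\tilde{\mathcal E}$ is at most $y$. Hence

$$\tilde U_1(\tilde x)\ge\tilde A_n\tilde x+(1-\tilde A_n)u(\tilde x,y),\qquad U_1(\tilde x)\le A_n\tilde x+(1-A_n)u(\tilde x,y).$$

With (12) and $\tilde A_n>A_n$, this forces $u(\tilde x,y)=\tilde x$, that is, $y\le\gamma\tilde x$. But then

$$\tilde U_2(y)\le\tilde B_ny<B_ny\le U_2(y)=H_2(y)\le\tilde H_2(y),$$

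contrary to (2). So $y_{n+1}$ belongs to a rung of $\mathcal E$. By symmetry, $\tilde x_{n+1}$ belongs to a rung of $\tilde{\mathcal E}$. ∎

**Proof of Lemma 6.** Let $\xi\in(0,\hat x)$ solve $H(\xi)/\xi=A_{n-1}$. The first equation in (8) defines $m$ as a continuous increasing function of $x\in[\xi,\hat x]$, with $m(\xi)=0$. Substitute it in the second equation. The left side minus the right side is then strictly increasing. It is negative at $\xi$, where $H'>H/x$. It is positive at $\hat x$, where $H'=H/x$, because $\sigma_j>1/(1+j\gamma)$. So the solution is unique and depends continuously on $(F_{n-1},\pi)$.

For $x\le x_n/\gamma$ we have $A_nx\ge T_n(x)\ge H(x)$. Since $H(x_{n+1})>A_nx_{n+1}$, it follows that $x_{n+1}>x_n/\gamma$. All rungs lie below $\hat x$, so the recursion stops.

If $A_L>h^*$ at $\pi_0$, then $L$ is locally constant and $G$ is continuous at $\pi_0$. Suppose instead that $A_L=h^*$ at $\pi_0$. For nearby $\pi$, the recursion either stops at $L$, or takes a further step whose root $\xi$ tends to $\hat x$ as $\pi\to\pi_0$. In the second case $x_{L+1}>\gamma\hat x$, so this step is the last, and $m_{L+1}\to0$ by (8). Hence $G$ is continuous at $\pi_0$ in this case too. ∎
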